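# Sharp Small-Step Convergence Conditions for a Hybrid Iterative Algorithm with a Monotone Mapping and an Interior Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithm of Yao, Liou and Yao combines a mixed equilibrium resolvent, two projected gradient steps for an inverse-strongly monotone mapping $A$, and the $W$-mapping of infinitely many nonexpansive mappings. We ask whether it still converges when $A$ is only monotone and Lipschitz. We take the Euclidean resolvent, a small constant step and convergent averaging weights. The feasible set is either the whole Hilbert space or a bounded set with the target solution in its interior. In this setting we determine exactly which weights guarantee strong convergence, for any number $k\ge2$ of gradient steps. The answer involves a continued fraction and distinguishes proximal mappings from general resolvents. If boundary solutions are allowed, inverse-strong monotonicity is necessary: every monotone Lipschitz mapping on the whole space that lacks it can, after subtraction of a constant, make the algorithm stall.

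## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed-point set of $T$. A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$. It is *inverse-strongly monotone* if the lower bound can be improved to $\beta\|Ax-Ay\|^2$ for some $\beta>0$. We write $VI(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. We write $\Omega$ for the set of solutions $x\in C$ of the mixed equilibrium problem
$$\Theta(x,y)+\varphi(y)-\varphi(x)\ge0\qquad\forall y\in C.\tag{1.1}$$

To find a point of $\Gamma=\bigcap_iF(T_i)\cap VI(C,A)\cap\Omega$, where $T_1,T_2,\dots$ are nonexpansive, Yao, Liou and Yao [1] proposed the iteration
$$\begin{aligned}z_n&=S_rx_n,\qquad y_n=P_C(z_n-\lambda_nAz_n),\\ x_{n+1}&=\alpha_nf(W_nx_n)+\beta_nx_n+\gamma_nW_nP_C(y_n-\lambda_nAy_n).\end{aligned}\tag{1.2}$$
Here $S_r$ is a resolvent of (1.1), $f$ is a contraction, and $W_n$ is built from $T_1,\dots,T_n$ with weights $\xi_1,\dots,\xi_n$. They proved strong convergence to $x^*=P_\Gamma f(x^*)$ for inverse-strongly monotone $A$.

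The double step in (1.2), which also appears in [2], differs from Korpelevich's extragradient step [3]: its second half starts from $y_n$ instead of $z_n$. Hybrid schemes built on Korpelevich's step are known to handle monotone Lipschitz mappings [4], whereas the proof in [1] gains nothing from the repetition. Does the repetition also allow one to drop inverse-strong monotonicity?

Without $C$, $S_r$, $W_n$ and $f$, iteration (1.2) is the Lookahead method [5]. Ha and Kim [6] analyzed that method for bilinear games. Sanyal and Chavdarova [7] derived the condition $\gamma<1-1/k$ for $k$ inner steps from a continuous-time model of such games; see also [8]. Pethick, Xie and Cevher [9] proved global convergence with two inner steps for unconstrained problems, including monotone Lipschitz ones. These works do not treat common solutions with other operators. The usual tool for that purpose is the composition rule for averaged and demicontractive mappings [10, 11]. It cannot apply to (1.2) with its resolvent, since the iteration can increase the distance to $\Gamma$ for every averaging weight (Remark 3.6).

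In this paper we answer the question for the Euclidean resolvent and a constant step $\lambda$. Suppose that $\gamma_n\to\gamma\in(0,1)$, and that either $C=H$, or $C$ is bounded with $x^*$ in its interior. The table gives necessary and sufficient conditions for (1.2) to converge, for small $\lambda$, on all problems of a class with monotone Lipschitz $A$.

| Equilibrium problem | Mappings $T_i$ | Condition |
|---|---|---|
| general | nonexpansive, or projections | no weights work |
| $\Theta=0$ | nonexpansive | $\xi_1<\frac12$ and $\gamma<\frac{1-2\xi_1}{2-3\xi_1}$ |
| $\Theta=0$ | projections, $\xi_i\equiv\xi$ | $\xi<\frac34$ and $\gamma<\frac12$ |
| $\Theta=0,\ \varphi=0$ | projections, $\xi_i\equiv\xi$ | $\xi<\frac89$ and $\gamma<\frac12$ |

These are cases of one criterion (Theorems 3.5 and 3.7), which consists of two inequalities. The first excludes false fixed points, and the second excludes outward spirals. Proximal mappings enter only the first. Theorem 3.8 then shows that inverse-strong monotonicity cannot be dropped once boundary solutions are allowed.

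## 2. Preliminaries

A mapping $T$ is *firmly nonexpansive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2-\|(I-T)x-(I-T)y\|^2 .$$
We call $T:C\to C$ *proximal* if it is the restriction of $\operatorname{prox}_g$ for a proper lower semicontinuous convex function $g$ on $H$. Such a mapping is firmly nonexpansive, and $I-T=\nabla e$ on $C$, where the Moreau envelope $e$ of $g$ is convex. Projections onto nonempty closed convex subsets of $C$ are proximal. See [12] for these facts, for the demiclosedness principle, and for Minty's characterization of $VI(C,A)$.

We assume that $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. The bifunction satisfies $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$. It is concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $y$. We fix $r>0$ and use the Euclidean kernel of [1, Remark 3.6].

**Lemma 2.1** (see [13]). *For every $x\in C$ there is exactly one $z=S_rx\in C$ such that*
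$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle z-x,y-z\rangle\ge0\qquad\forall y\in C.$$
*The mapping $S_r$ is firmly nonexpansive and $F(S_r)=\Omega$.*

When $\Theta=0$, the mapping $S_r$ is proximal.

**Lemma 2.2** (see [14]). *Let $a_n\ge0$ and $a_{n+1}\le(1-c_n)a_n+c_n\eta_n+d_n$, where $c_n\in[0,1]$, $\sum c_n=\infty$, $\limsup\eta_n\le0$ and $\sum|d_n|<\infty$. Then $a_n\to0$.*

The next lemma is the simplest case of positive definite matrix completion.

**Lemma 2.3** (see [15]). *Let $Q(a,a',d)$ be a quadratic form on $\mathbb R^l\times\mathbb R^{l'}\times\mathbb R$ that is positive definite on $\{d=0\}$ and on $\{a=0\}$. Then $Q+q(a)d$ is positive definite for some linear form $q$.*

*Proof.* Complete the square in $a'$. The remainder is $Q_1(a)+cd^2-q(a)d$ for some linear $q$. The hypotheses make $Q_1$ positive definite and $c>0$. ∎

An inequality between real quadratic forms remains true when the variables are vectors of $H$ and products are read as inner products. We use this without comment.

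## 3. Iterative algorithm and sharp convergence theorems

Let $T_i:C\to C$ be nonexpansive with a common fixed point, and let $0<\xi_i\le\bar\xi<1$. Put
$$U_{n,n+1}=I,\qquad U_{n,i}=\xi_iT_iU_{n,i+1}+(1-\xi_i)I,\qquad W_n=U_{n,1}.$$
Let $\pi_0=1$ and $\pi_i=\xi_1\cdots\xi_i$.

**Lemma 3.1** (see [16]). *The pointwise limits $U_{\infty,i}=\lim_nU_{n,i}$ exist, and $W=U_{\infty,1}$ satisfies $F(W)=\bigcap_iF(T_i)$.*

For a common fixed point $p$, nonexpansiveness gives
$$\|W_nu-Wu\|\le\pi_n\|u-U_{\infty,n+1}u\|\le2\pi_n\|u-p\|.\tag{3.1}$$

The function $\phi_i(\tau)=\xi_i/(2-\tau)$ is a $\xi_i$-Lipschitz self-map of $[0,1]$. Hence
$$\theta_N=\phi_1\circ\dots\circ\phi_N(\xi_{N+1})\qquad\text{and}\qquad\theta'_N=\phi_1\circ\dots\circ\phi_N(0)$$
have a common limit
$$\theta_\infty=\cfrac{\xi_1}{2-\cfrac{\xi_2}{2-\cfrac{\xi_3}{2-\cdots}}}.$$
Here $\theta_0=\xi_1$. If $\xi_i\equiv\xi$, then $\theta_\infty=1-\sqrt{1-\xi}$.

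These numbers arise from the following quadratic form. Fix a finite $N\ge0$, and set $\rho_0=\dots=\rho_N=1$ and $\rho_{N+1}=0$. For $m=(m_0,\dots,m_{N+1})$, start from $w_{N+2}=0$ and $E_{N+2}=0$ and define
$$w_i=\xi_i(w_{i+1}+m_i),\qquad E_i=\xi_i\big(E_{i+1}+\rho_i\|m_i\|^2\big)+\frac{1-\xi_i}{\xi_i}\|w_i\|^2$$
for $i=N+1,\dots,1$. Put
$$\ell(m)=m_0+w_1=\sum_{i=0}^{N+1}\pi_im_i,\qquad E(m)=\|m_0\|^2+E_1 .$$
Given two further vectors $x$ and $u$, put
$$y_0=x,\quad z=x-m_0,\quad y_i=u-w_{i+1}\ \ (1\le i\le N+1),\quad v=u-w_1,\tag{3.2}$$
and $\sigma_i=\|y_i\|^2-\|y_i-m_i\|^2-\rho_i\|m_i\|^2$. Later, $y_i$ will be the input of the $i$th mapping and $y_i-m_i$ its output.

**Lemma 3.2.** (i) *We have $\|v\|^2-\|x\|^2=\|u\|^2-\|z\|^2-E(m)-\sum_i\pi_i\sigma_i$.*

(ii) *For real variables, $E$ is positive definite. On $\{m_0=0\}$ the maximum of $\ell^2/E$ is $\vartheta/(1-\vartheta)$, where*

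- *$\vartheta=\theta_N$ if there is no further restriction;*
- *$\vartheta=\pi_{N+1}$ under the restriction $m_1=\dots=m_N=0$;*
- *$\vartheta=\theta'_N$ under the restriction $m_{N+1}=0$, if $N\ge1$.*

*Freeing $m_0$ adds $1$ to each maximum. Each maximum is attained at a point whose free coordinates are positive.*

*Proof.* Since $u-w_i=(1-\xi_i)u+\xi_i(y_i-m_i)$, we have
$$\|u-w_i\|^2-\|u\|^2=\xi_i\big(\|u-w_{i+1}\|^2-\|u\|^2-\rho_i\|m_i\|^2-\sigma_i\big)-\frac{1-\xi_i}{\xi_i}\|w_i\|^2 .$$
Iterating this and using the definition of $\sigma_0$ proves (i).

If $E(m)=0$, then $m_0$ and all $w_i$ vanish, so $m=0$. Write $\min\{E_i:w_i=1\}=1/\vartheta_i-1$. Then $\vartheta_{N+1}=\xi_{N+1}$. For $0<\vartheta<1$,
$$\min\{(1/\vartheta-1)w^2+a^2:\ w+a=1\}=1-\vartheta,$$
and the minimizer is $(w,a)=(\vartheta,1-\vartheta)$. Thus $\vartheta_i=\phi_i(\vartheta_{i+1})$ when $m_i$ is free. When $m_i=0$, the recursion gives $\vartheta_i=\xi_i\vartheta_{i+1}$. When $m_{N+1}=0$, it starts with $\vartheta_N=\xi_N/2=\phi_N(0)$. The same two-variable minimum accounts for $m_0$. ∎

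From now on $A$ is monotone and $L$-Lipschitz, $k\ge2$ is an integer, and $G=P_C(I-\lambda A)$.

**Lemma 3.3.** *Suppose that $0\in C$, $A0=0$, and that for some $\chi>0$ the set $C$ contains the closed ball of radius $\chi\|y\|$ about $0$ for every $y\in C$. Let $\kappa>1/k$ and $\varepsilon>0$. There are $\delta_0=\delta_0(k,\kappa)>0$ and $t_0=t_0(k,\kappa,\varepsilon,\chi)>0$ such that, if $0<\lambda L\le t_0$, then $B=I-G^k$ satisfies*
$$\|G^kz\|^2\le\|z\|^2+\kappa\|Bz\|^2-\delta_0\lambda^2\|Az\|^2,\tag{3.3}$$
$$\|G^kz-G^kz'\|^2\le(1+\varepsilon)\|z-z'\|^2-\tfrac1{2k}\|Bz-Bz'\|^2\tag{3.4}$$
*for all $z,z'\in C$.*

*Proof.* Let $t=\lambda L\le1$, $u_j=G^jz$ and $a_j=\lambda Au_{j-1}$. Write $u_j=u_{j-1}-a_j-\nu_j$, so that $\nu_j$ is normal to $C$ at $u_j$. Since $u_{j-1}\in C$, both $\|\nu_j\|$ and $\|u_j-u_{j-1}\|$ are at most $\|a_j\|$. Hence $\|a_{j+1}-a_j\|\le t\|a_j\|$, and $\|a_j-a_1\|=O(t)\|a_1\|$ with constants depending only on $k$.

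The ball condition and $\|a_j\|\le t\|u_{j-1}\|$ give
$$\langle\nu_j,u_j\rangle\ge\chi\|u_{j-1}\|\|\nu_j\|\ge(\chi/t)\|\nu_j\|^2 .$$
As $\langle a_j,u_{j-1}\rangle\ge0$, it follows that
$$\|u_j\|^2\le\|u_{j-1}-a_j\|^2-2\langle\nu_j,u_j\rangle\le\|u_{j-1}\|^2+\|a_j\|^2-(2\chi/t)\|\nu_j\|^2 .$$
Summing and putting $\nu=\sum_j\nu_j$, we get
$$\|u_k\|^2-\|z\|^2\le(k+O(t))\|a_1\|^2-\frac{2\chi}{kt}\|\nu\|^2 .$$
Fix $\kappa_1\in(1/k,\kappa)$. Because $Bz-\nu=\sum_ja_j$,
$$\kappa_1(k^2-O(t))\|a_1\|^2\le\kappa_1\|Bz-\nu\|^2\le\kappa\|Bz\|^2+\frac{\kappa\kappa_1}{\kappa-\kappa_1}\|\nu\|^2 .$$
For small $t$, the last two inequalities give (3.3) with $\delta_0=(\kappa_1k^2-k)/2$.

Let $\Delta$ denote the difference between the quantities belonging to $z'$ and to $z$. Firm nonexpansiveness of $P_C$ gives $\|\Delta u_j\|^2\le(1+t)^2\|\Delta u_{j-1}\|^2-\|\Delta\nu_j\|^2$. Therefore
$$\|\Delta u_k\|^2\le(1+O(t))\|\Delta z\|^2-\sum_j\|\Delta\nu_j\|^2 .$$
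Also $\|Bz-Bz'\|^2\le2k\sum_j\|\Delta\nu_j\|^2+O(t^2)\|\Delta z\|^2$, and (3.4) follows. ∎

**Algorithm 3.4.** Let $f:C\to C$ be a contraction with constant $\alpha<1$, and let $\lambda>0$. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$, with
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\liminf\gamma_n>0,\qquad\gamma:=\limsup\gamma_n<1 .$$
From any $x_1\in C$, compute
$$x_{n+1}=\alpha_nf(W_nx_n)+\beta_nx_n+\gamma_nW_nG^kS_rx_n .\tag{3.5}$$
For $k=2$ this is (1.2) with $\lambda_n=\lambda$.

We consider problems with $\Gamma\ne\emptyset$ and group them into *classes*, each specified by two data. The first is a number $N\in\{0,1,\dots,\infty\}$: the mappings $T_i$ with $i\le N$ are required to be proximal. The second is the type of equilibrium problem, encoded by
$$(s,s')=\begin{cases}(0,0)&\text{for }\Theta=0,\ \varphi=0,\\(1,0)&\text{for }\Theta=0\text{ and arbitrary }\varphi,\\(1,1)&\text{for arbitrary }\Theta\text{ and }\varphi.\end{cases}$$
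Put $\theta=\theta_N$ and $\pi=\pi_{N+1}$, with $\pi=0$ if $N=\infty$. Our criterion is
$$\text{(I)}\quad s+\frac{\theta}{1-\theta}<k,\qquad\qquad\text{(II)}\quad s'+\frac{\pi}{1-\pi}+\frac1{1-\gamma}<k .$$

**Theorem 3.5.** *Fix a class and weights satisfying* (I) *and* (II). *Consider a problem of this class with $A$ monotone and $L$-Lipschitz, and let $x^*=P_\Gamma f(x^*)$. Assume one of the following:*

(a) *$C=H$, in which case put $\chi=1$;*

(b) *$C$ is bounded and $\chi:=\operatorname{dist}(x^*,H\setminus C)/\operatorname{diam}C>0$.*

*There is $t_0>0$, depending only on the class, $k$, $\gamma$, $(\xi_i)$ and $\chi$, such that (3.5) converges strongly to $x^*$ whenever $0<\lambda L\le t_0$.*

*Proof.* The set $\Gamma$ is closed and convex, so $x^*$ exists and is unique. Translate it to $0$. It is an interior solution, so $A0=0$ and Lemma 3.3 applies. If $N=\infty$, then (I) and (II) also hold for a large finite $N$, and the problem belongs to that class. We therefore assume $N<\infty$.

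We will correct $\|x\|^2$ by adding Moreau envelopes. Adding potentials of gradient nonlinearities to a Lyapunov function is a classical device in control theory; see [17].

*Step 1 (a positive definite form).* Omit the variable $m_0$ if $s=0$. Let $\mathcal P$ consist of $1,\dots,N$, together with $0$ if $(s,s')=(1,0)$. Choose $\bar\gamma\in(\gamma,1)$ and $\kappa>1/k$ such that (I) and (II) hold with $\bar\gamma$ and $1/\kappa$ in place of $\gamma$ and $k$. For real variables, consider
$$Q(m,D)=E(m)+(1-\bar\gamma)D^2-\kappa(D-\ell(m))^2 .$$
By Lemma 3.2(ii) and (I), $Q$ is positive definite on $\{D=0\}$. If $m_i=0$ for all $i\in\mathcal P$, that lemma and the Cauchy–Schwarz inequality give
$$(D-\ell(m))^2\le\Big(s'+\frac\pi{1-\pi}+\frac1{1-\bar\gamma}\Big)\big(E(m)+(1-\bar\gamma)D^2\big).$$
By (II), $Q$ is positive definite on this subspace too. Lemma 2.3 provides real numbers $q_i$ and $\delta\in(0,\delta_0]$ such that, for vector variables,
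$$Q(m,D)+\sum_{i\in\mathcal P}q_i\langle m_i,D\rangle\ge3\delta R^2,\qquad R^2:=\|m\|^2+\|D\|^2 .\tag{3.6}$$

*Step 2 (basic estimates).* Put $U=WG^kS_r$. To $x\in C$ attach
$$z=S_rx,\quad u=G^kz,\quad b=z-u,\quad D=x-Ux,$$
$$m_0=x-z,\quad m_i=(I-T_i)U_{\infty,i+1}u\ \ (1\le i\le N),\quad m_{N+1}=u-T_{N+1}U_{\infty,N+2}u .$$
In the notation (3.2), $y_i=U_{\infty,i+1}u$ for $1\le i\le N$, $v=Ux$, and $D=b+\ell(m)$. All these vectors vanish at $x=0$.

Let $\varepsilon\in(0,1]$, to be chosen below, and take $t_0$ from Lemma 3.3. Until $\varepsilon$ is chosen, $K$ and $c_0$ denote positive constants depending only on the data of Step 1.

For $x,x'\in C$, let $\Delta$ denote the value at $x'$ minus the value at $x$, and put $J^2=\|\Delta m\|^2+\|\Delta b\|^2$. Apply Lemma 3.2(i) to the differences. Every $\sigma_i$ is nonnegative, by firm nonexpansiveness for $i\le N$ and by nonexpansiveness for $i=N+1$. With (3.4) and $\|\Delta z\|\le\|\Delta x\|$, we obtain
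$$\|Ux'-Ux\|^2\le(1+\varepsilon)\|\Delta x\|^2-c_0J^2 .\tag{3.7}$$
In particular $J\le K\|\Delta x\|$, so all the attached vectors are $K$-Lipschitz in $x$. Comparing $x$ with $0$ and using (3.3) instead, we obtain
$$\|Ux\|^2\le\|x\|^2-E(m)+\kappa\|b\|^2-\delta_0\lambda^2\|Az\|^2 .\tag{3.8}$$

For $i\in\mathcal P$, let $e_i$ be the Moreau envelope associated with the $i$th mapping, so that $\nabla e_i(y_i)=m_i$. Define
$$\Psi(x)=\sum_{i\in\mathcal P}q_i\big(e_i(y_i)-e_i(0)\big).$$
Convexity gives
$$0\le e_i(y_i')-e_i(y_i)-\langle m_i,\Delta y_i\rangle\le\langle\Delta m_i,\Delta y_i\rangle .$$
Moreover $\|\Delta y_i-\Delta x\|\le KJ$, because $y_i-x$ is a fixed linear combination of $b$ and the $m_j$. Hence
$$\Big|\Delta\Psi-\sum_{i\in\mathcal P}q_i\langle m_i,\Delta x\rangle\Big|\le K(\|m\|+\|\Delta x\|)J .\tag{3.9}$$

*Step 3 (a Lyapunov function).* We claim that, for suitable $M$ and $\varepsilon$, the function
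$$V(x)=\|x\|^2+\Psi(x)+M\|D\|^2$$
satisfies $V(x)\ge\frac12\|x\|^2$ and
$$V(x-\tau D)\le V(x)-\tau\delta P(x)\quad(0<\tau\le\bar\gamma),\qquad P(x):=R^2+\lambda^2\|Az\|^2 .\tag{3.10}$$

For the pair $(0,x)$, inequalities (3.9) and (3.7) give $|\Psi(x)|\le K\|x\|J$ and $c_0J^2\le\varepsilon\|x\|^2+2\|x\|\|D\|$. Thus
$$|\Psi(x)|\le(\tfrac14+K\varepsilon)\|x\|^2+K\|x\|\|D\|\le\tfrac12\|x\|^2+M\|D\|^2$$
once $M$ is large and $\varepsilon$ is small. This proves the lower bound.

Now take $x'=x-\tau D=(1-\tau)x+\tau Ux$. By (3.8),
$$\|x'\|^2\le\|x\|^2-\tau Q(m,D)-\tau\delta_0\lambda^2\|Az\|^2 .$$
By (3.9), $\Delta\Psi\le-\tau\sum_{\mathcal P}q_i\langle m_i,D\rangle+KRJ$. Finally $D'=(1-\tau)D-(Ux'-Ux)$, so convexity of $\|\cdot\|^2$ and (3.7) give
$$\|D'\|^2\le(1-\tau)\|D\|^2+\frac1\tau\|Ux'-Ux\|^2\le(1+\varepsilon\tau)\|D\|^2-\frac{c_0}\tau J^2 .$$
Combining these estimates with (3.6) yields
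$$\Delta V\le-\tau(3\delta-M\varepsilon)R^2+KRJ-\frac{Mc_0}{\tau}J^2-\tau\delta_0\lambda^2\|Az\|^2 .$$
We have $KRJ\le\tau\delta R^2+K^2J^2/(4\delta\tau)$. So (3.10) holds if we first take $M\ge K^2/(4\delta c_0)$ and then $\varepsilon\le\delta/M$. This fixes $t_0$.

From here on, constants may depend on all the data. By (3.9) and the Lipschitz bounds,
$$V(x')\le V(x)+2\langle x,\Delta x\rangle+K(R(x)+\|\Delta x\|)\|\Delta x\|\qquad\forall x,x'\in C.\tag{3.11}$$
In particular $V(x)\le K\|x\|^2$.

*Step 4 ($\{x_n\}$ is bounded).* Let a subscript $n$ on $z,u,b,D,R,P,V$ denote the value at $x_n$. Then $x_{n+1}=\bar x_n+h_n$, where
$$\bar x_n=x_n-\gamma_nD_n,\qquad h_n=\alpha_n(f(W_nx_n)-x_n)+\gamma_n(W_nu_n-Wu_n).$$
We have $\|\bar x_n-x_n\|\le R_n$, and hence $R(\bar x_n)\le KR_n$. Apply (3.10), then (3.11), and absorb the term $KR_n\|h_n\|$ by Young's inequality. For some $\delta_1>0$ and all large $n$,
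$$V_{n+1}\le V_n-\delta_1P_n+2\langle x_n,h_n\rangle+K\|h_n\|^2 .$$
Since $W_n0=0$, the contraction property and (3.1) give
$$\langle x_n,h_n\rangle\le-(1-\alpha)\alpha_n\|x_n\|^2+\alpha_n\langle f(0),x_n\rangle+K\pi_n\|x_n\|^2,$$
$$\|h_n\|^2\le K(\alpha_n^2+\pi_n)\|x_n\|^2+K\alpha_n^2 .$$
As $V_n$ is comparable to $\|x_n\|^2$, there is $c>0$ such that, for large $n$,
$$V_{n+1}\le(1+K\pi_n-2c\alpha_n)V_n+\alpha_n\eta_n,\qquad\eta_n:=2\langle f(0),x_n\rangle+K\alpha_n-\frac{\delta_1P_n}{\alpha_n}.\tag{3.12}$$
Now $\eta_n\le cV_n+K'$ for a constant $K'$, so eventually $V_{n+1}\le(1+K\pi_n)\max\{V_n,K'/c\}$. Since $\sum\pi_n<\infty$, the sequence $\{x_n\}$ is bounded.

*Step 5 ($x_n\to x^*$).* We use a subsequence argument of the kind in [18]. Suppose that $\limsup\eta_n>0$. Pass to a subsequence along which $\eta_n$ is bounded below by a positive number and $x_n\rightharpoonup\bar x$. Along it $P_n=O(\alpha_n)$. Hence $x_n-S_rx_n$, $x_n-u_n$, $u_n-Wu_n$ and $Az_n$ tend to $0$.

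Demiclosedness gives $\bar x\in\Omega\cap F(W)$. For $y\in C$, we have $\langle Ay,y-z_n\rangle\ge\langle Az_n,y-z_n\rangle\to0$, so $\bar x\in VI(C,A)$ by Minty's characterization. Thus $\bar x\in\Gamma$, and $0=P_\Gamma f(0)$ implies $\langle f(0),\bar x\rangle\le0$. This contradicts the choice of the subsequence.

Therefore $\limsup\eta_n\le0$. Lemma 2.2 applied to (3.12) gives $V_n\to0$, and so $x_n\to0$. ∎

**Remark 3.6.** (i) The distance to $\Gamma$ cannot replace $V$. Take $C=H=\mathbb C$, $G\zeta=(1+\mathrm it)\zeta$ with $0<t\le1$, $k=2$, $T_i=I$, $\Theta=0$ and $\varphi(\zeta)=|\operatorname{Im}\zeta|/r$. Then $\Gamma=\{0\}$. At $x=1+\mathrm it$ we have $S_rx=1$ and $Ux=(1+\mathrm it)x$. Hence $|(1-\tau)x+\tau Ux|>|x|$ for every $\tau>0$.

(ii) We have not optimized $t_0$, but there is an explicit bound when $C=H$, $k=2$, $N=0$ and $\Theta=0$. Put $t=\lambda L<1$, $c=\xi_1/(1-\xi_1)$ and $\kappa_t=\frac12\big(1+t^2/(2-t)^2\big)$. Then convergence holds whenever
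$$\kappa_t\Big(c+\frac1{1-\gamma}\Big)<1 .$$
For example, $\xi_1=\gamma=\frac14$ allows $\lambda L\le0.6$.

To prove this, note that $\|a_1-a_2\|\le t\|a_1\|$ and $\|b\|\ge(2-t)\|a_1\|$, so $\|a_1\|^2+\|a_2\|^2\le\kappa_t\|b\|^2$. Choose $\kappa>\kappa_t$ and $\bar\gamma\in(\gamma,1)$ that still satisfy the displayed condition, and put $\kappa'=(1/\kappa-c)^{-1}<1-\bar\gamma$. The Cauchy–Schwarz inequality gives $\kappa\|b\|^2-\|w_1\|^2/c\le\kappa'\|D-m_0\|^2$. Let $V(x)=\|x\|^2-2\kappa'(e_0(x)-e_0(0))$, which is at least $(1-\kappa')\|x\|^2$. By convexity of $e_0$, for $0<\tau\le\bar\gamma$,
$$V(x-\tau D)\le V(x)-\tau\big[(1-\kappa')\|m_0\|^2+(1-\bar\gamma-\kappa')\|D\|^2+(\kappa-\kappa_t)\|b\|^2\big].$$
The bracket dominates a positive multiple of $P(x)$, and (3.11) holds. So Steps 4 and 5 apply.

Both conditions of Theorem 3.5 are necessary, including their strictness.

**Theorem 3.7.** *Fix a class, let $\gamma_n\to\gamma$, and suppose that* (I) *or* (II) *fails. For all $\lambda,L>0$ there are a problem of the class, a constant $f$ and a point $x_1$ for which (3.5) has no cluster point in $\Gamma$. One can take $C=H$ of dimension at most three, $A$ linear and skew with $\|A\|\le L$, and $T_i$ a projection for every $i\le N$.*

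*Proof.* On $\mathbb C$ we use $A\zeta=-(\mathrm it/\lambda)\zeta$, where $t\in(0,\lambda L]$ will be small. Then $G$ is multiplication by $1+\mathrm it$.

*Case 1 (condition* (II) *fails).* Take $H=\mathbb C$, $f=0$, $\varphi=0$ and $\Theta(x,y)=s'(t/r)\langle\mathrm ix,y\rangle$. Then $G^kS_r$ is multiplication by $g=(1+\mathrm it)^j$, where $j=k-s'\ge1$.

Let all $T_i$ be the identity, except that, for finite $N$, $T_{N+1}$ is multiplication by a number $\omega$ of modulus one. Then $\Gamma=\{0\}$, and $W_n=1-\pi+\pi\omega$ for large $n$. Choose $\omega$ so that $\omega g$ and $1-\gamma+\gamma(1-\pi)g$ have the same argument. For small $t$, both $g$ and $\omega$ are near $1$, so every step multiplies $x_n$ by a nonzero number. The moduli of these numbers tend to
$$\Lambda=|1-\gamma+\gamma(1-\pi)g|+\gamma\pi|g| .$$
It suffices to show that $\Lambda>1$, for then $|x_n|\to\infty$ whenever $x_1\ne0$.

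Put $c_1=1/(1-\gamma)>1$, $c_2=\pi/(1-\pi)$, $c=c_1+c_2\ge j$ and $d=\frac12(c_1-1)(1-c_2)$. Write $t=\tan\psi$ and $y=1-\cos\psi$, so that $|g|^{-1}=(1-y)^j$. Direct expansion gives
$$\frac{|1-\gamma+\gamma(1-\pi)g|^2-(1-\gamma\pi|g|)^2}{2\gamma(1-\gamma)(1-\pi)|g|}=(1-|g|^{-1})\big(c+d(|g|-1)\big)-(1-\cos j\psi).$$
We need the right side to be positive. Since $1-\cos j\psi=j^2y-\frac16j^2(j^2-1)y^2+O(y^3)$, it equals $j(c-j)y+O(y^2)$. This settles the case $c>j$.

If $c=j$, then $j\ge2$, and the right side equals
$$j^2\Big(d+\frac{(j-1)(j-2)}6\Big)y^2+O(y^3).$$
For $j=2$ we have $d=\frac12(c_1-1)^2>0$. For $j\ge3$ we have $d\ge-(j-2)^2/8$. In both cases the coefficient is positive.

*Case 2 (condition* (I) *fails).* Take $H=\mathbb C\times\mathbb R$, and extend $A$ by zero on $\mathbf e=(0,1)$. Choose $t$ so that $\|G^k-I\|<\frac12\inf_n\beta_n$. Let $z=(1,0)$, $u=G^kz$ and $b=z-u\ne0$. The $k$ steps $a_j$ are not all equal, and $A$ is skew, so
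$$\|u\|^2-\|z\|^2=\sum_j\|a_j\|^2>\|b\|^2/k .$$

If $N$ is finite, put $n_0=N+1$ and $c=s+\theta/(1-\theta)\ge k$. If $N=\infty$, use the form $E$ of a large finite depth $n_0$ with $m_{n_0+1}=0$, and put $c=s+\theta'_{n_0}/(1-\theta'_{n_0})$. In either case we can arrange that $\|u\|^2-\|z\|^2>\|b\|^2/c$. Call the indices $1,\dots,n_0$ *active*, together with $0$ if $s=1$.

By Lemma 3.2(ii), there is a real vector $\mu$, positive at the active indices and zero elsewhere, with $\ell(\mu)=1$ and $E(\mu)=1/c$. Put $m_i=-\mu_ib$ and $x=z+m_0$. Then $v=x$ in (3.2), and Lemma 3.2(i) gives $\sum\pi_i\sigma_i>0$. We can therefore choose numbers $\tau_i$ at the active indices with
$$\sum\pi_i\tau_i=0,\qquad\sigma_i+\tau_i>0 .$$

For large $Z>0$, replace each active $m_i$ by $m_i+\tau_i\mathbf e/(2Z)$. Keep $z$ and $u$, and recompute $x=z+m_0$ and the $y_i$. Since $\ell(m)$ is unchanged, we still have $v=x$. The point $p=-Z\mathbf e$ satisfies $Ap=0$, and at every active index
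$$\|y_i-p\|^2-\|y_i-m_i-p\|^2-\rho_i\|m_i\|^2=\sigma_i+\tau_i+O(Z^{-2})>0,\tag{3.13}$$
where $\sigma_i$ keeps its old value. When $\rho_i=1$, this says that $\langle m_i,p-(y_i-m_i)\rangle<0$. Now define the data as follows.

- If $1\le i\le n_0$ and $\rho_i=1$, let $T_i$ be the projection onto $\{y:\langle m_i,y-(y_i-m_i)\rangle\le0\}$.
- If $N$ is finite, let $T_{N+1}$ be an affine contraction that fixes $p$ and sends $y_{N+1}$ to $y_{N+1}-m_{N+1}$. It exists by (3.13).
- Let $T_i=I$ for $i>n_0$, $\Theta=0$, and $\varphi(y)=r^{-1}\max\{0,\langle m_0,y-z\rangle\}$.

Then $p\in\Gamma$, $S_rx=z$, and $W_nG^kS_rx=x$ for $n\ge n_0$. Also $x\notin\Gamma$, since otherwise $z=x$ and $Az=0$. With $f\equiv x$, a sequence that has $x_{n_0}=x$ stays at $x$ forever.

It remains to reach $x$ from some $x_1$. For $n<n_0$, the mapping $W_n$ involves only the half-space projections. Each of these, and also $S_r$, maps differences by matrices $I-a\nu\nu^{\mathsf T}$ with $a\in[0,1]$, where the unit normal $\nu$ tends to $-b/\|b\|$ as $Z\to\infty$. For a fixed $\nu$, these matrices are positive semidefinite contractions, and their set is closed under products and convex combinations. Hence $W_nG^kS_r$ maps differences by matrices within $\|G^k-I\|+o(1)$ of positive semidefinite ones.

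For large $Z$, it follows that $\beta_nI+\gamma_nW_nG^kS_r$ is Lipschitz and strongly monotone, and therefore onto, for each $n<n_0$. Solving backward from $x_{n_0}=x$ produces $x_1$. ∎

We next allow solutions on the boundary. The obstruction now occurs for each individual mapping outside the class treated in [1].

**Theorem 3.8.** *Let $A:H\to H$ be monotone and $L$-Lipschitz, but not inverse-strongly monotone. Fix any $k$, $\lambda$ and weights, and take $\Theta=0$, $\varphi=0$ and $T_i=I$ for $i\ge2$. There are $p\in H$, a compact convex set $C$ and a projection $T_1:C\to C$ such that the problem with mapping $A-Ap$ has $p\in\Gamma$, while (3.5), for a constant $f$, has a constant trajectory outside $\Gamma$.*

*Proof.* For small $h>0$, choose $p,y$ with $\langle Ay-Ap,y-p\rangle<h^2\|Ay-Ap\|^2$. Put $\varrho=\|Ay-Ap\|$ and replace $A$ by $x\mapsto(A(p+\varrho x)-Ap)/\varrho$. This change of variables preserves monotonicity, $L$ and the form of (3.5). We may thus assume that
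$$p=0,\qquad A0=0,\qquad\|Ay\|=1,\qquad0\le\langle Ay,y\rangle<h^2 .$$
Then $d=\|y\|\ge1/L$. Below, the constants in $O(\cdot)$ depend only on $L$, $\lambda$, $k$ and $\xi_1$.

In the plane spanned by $y$ and $Ay$, take orthonormal coordinates with $y=(d,0)$ and $Ay=(g_1,g_2)$, where $0\le g_1\le h^2/d$ and $g_2=1+O(h^4)$. Let $A_1,A_2$ be the components of $A$ in this plane. For the moment, let $C$ be its closed upper half-plane. Monotonicity along the first axis gives
$$0\le A_1(\tau,0)\le h^2/d\qquad(0\le\tau\le d).\tag{3.14}$$
Comparing the point $(d/2,\eta)$ with $0$ and with $y$ gives, at that point,
$$-\eta A_2\le\tfrac d2A_1\le\tfrac12h^2+\eta(A_2-g_2).\tag{3.15}$$
In particular $\eta(2A_2-g_2)\ge-h^2/2$. Taking $\eta=\pm h$ and using Lipschitz continuity, we find that $A_2=\frac12+O(h)$ within distance $O(h)$ of $(d/2,0)$.

Let $x=(d/2,h)$. By (3.15), $A_1(x)=-(h+O(h^2))/d$. For small $h$, the step $x\mapsto Gx$ lands on the first axis, within $O(h)$ of $(d/2,0)$. Each of the next $k-1$ steps stays on the axis because $A_2>0$, and moves by at most $\lambda h^2/d$ by (3.14). Therefore
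$$u:=G^kx=(d/2+a,0),\qquad a=\frac{\lambda h+O(h^2)}d=O(h).$$
Put $m=(u-x)/\xi_1$. Then $u-m\in C$, and
$$\langle m,u-m\rangle=\frac{\lambda h}{2\xi_1}+O(h^2)>0 .$$

Now intersect $C$ with a closed ball about $0$ containing $x,Gx,\dots,G^kx$ and $u-m$. This does not change the steps just computed. Let $T_1$ be the projection onto $\{w\in C:\langle m,w-(u-m)\rangle\le0\}$. This set contains $0$, so $0\in\Gamma$. Also $T_1u=u-m$, whence $W_nG^kx=u-\xi_1m=x$ for all $n$. With $f\equiv x$ and $x_1=x$, the trajectory is constant. Finally $Gx\ne x$, so $x\notin\Gamma$. ∎

**Corollary 3.9.** *Let $\gamma_n\to\gamma$, and consider problems with monotone Lipschitz $A$ that satisfy* (a) *or* (b) *of Theorem 3.5. For $k=2$, the table in Section 1 gives exactly the weights that guarantee strong convergence for small steps. For $k=3$, arbitrary $\Theta,\varphi$ and arbitrary nonexpansive $T_i$, the exact condition is*
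$$\xi_1<\frac12,\qquad\gamma<\frac{1-2\xi_1}{2-3\xi_1}.$$

*Proof.* Apply Theorems 3.5 and 3.7. If $k=2$ and $s'=1$, then (II) always fails. If $N=0$, then $\theta=\pi=\xi_1$. When also $k-s'=2$, condition (II) is equivalent to the displayed inequalities and implies (I).

If $N=\infty$, $k=2$ and $s'=0$, then (II) reads $\gamma<\frac12$. Condition (I) reads $\theta<\frac12$ for $s=1$ and $\theta<\frac23$ for $s=0$. With $\theta=1-\sqrt{1-\xi}$, these become $\xi<\frac34$ and $\xi<\frac89$. ∎

**Corollary 3.10.** *Let $A:H\to H$ be monotone and Lipschitz, and take $k=2$, $\Theta=0$ and $\varphi=0$. The following are equivalent.*

(i) *$A$ is inverse-strongly monotone.*

(ii) *For some step and weights, (3.5) converges to a point of $\Gamma$ for every mapping $A-a$ with $a\in H$, every $C$ and nonexpansive family $(T_i)$ with $\Gamma\ne\emptyset$, every contraction $f$, and every starting point.*

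*Proof.* Subtracting a constant preserves the constant of inverse-strong monotonicity, so (i) implies (ii) by [1, Corollary 3.8]. Theorem 3.8 gives the converse. ∎
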